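\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RSQ}{\texttt{RSQ}}
\newcommand{\ADV}{\texttt{ADV}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Randomized $1.934$-Competitive Algorithm for Scheduling\\ Weighted Packets with Deadlines in a Bounded Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite queue model, packets with values and deadlines arrive online at a single queue of capacity $b$, and one packet can be sent per step. The goal is to maximize the value sent on time. Li gave a deterministic $3$-competitive algorithm and a randomized $2.618$-competitive algorithm for this model. Fung lowered the ratio to $2$ in 2009, and we know of no better published bound, even with randomization.

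We give a randomized algorithm that is strictly $1.934$-competitive against an oblivious adversary. The bound holds for every $b$ and for arbitrary values and deadlines, and the algorithm has the same capacity as the offline optimum. Besides its queue, the algorithm remembers one number and one bit per stored packet. Its admission rule lies between the greedy rule and the optimal provisional schedule. When the queue overflows, it gives up some value to keep packets that can be postponed.
\end{abstract}

\section{Introduction}

A congested router must decide which packets to keep and which to forward first. The \emph{bounded-delay model}~\cite{H01,KLMPSS04} describes the importance of a packet by a value and its urgency by a deadline, but lets the router store any number of packets. The \emph{finite queue model} of Li~\cite{L09} also limits the storage. A scheduler may then have to discard a packet long before it expires, without knowing whether there would have been time to send it.

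We measure performance by competitive analysis. A randomized online algorithm $\mathtt{ON}$ is \emph{strictly $R$-competitive against an oblivious adversary} if
\[
\mathtt{OPT}(\mathcal I)\le R\cdot\Ex[\mathtt{ON}(\mathcal I)]
\]
for every finite input $\mathcal I$ fixed independently of its random choices. Here $\mathtt{ON}(\mathcal I)$ is the value that it sends, and $\mathtt{OPT}(\mathcal I)$ is the value of an optimal offline schedule. We show that in the finite queue model $R$ can be bounded away from $2$, uniformly in the capacity.

\subsection{Problem setting.}

A packet $p$ has an integer release time $r_p$, an integer deadline $d_p\ge r_p$ and a value $w_p>0$; packets of value zero can be ignored. In step $t$, the packets released at $t$ arrive one at a time. The scheduler may drop any packets, permanently, and must hold at most $b\ge1$ packets after processing each arrival. It may then send one stored packet $p$ with $d_p\ge t$ and gain $w_p$. An algorithm for this setting also applies when the arrivals of a step are revealed together.

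The offline schedule has the same capacity. Thus, for every $t$, at most $b$ of the packets it sends are released by step $t$ and sent in step $t$ or later.

\subsection{Related work.}

In the bounded-delay model, sending the most valuable packet is $2$-competitive~\cite{H01,KLMPSS04}. The optimal deterministic ratio is $\phi=(1+\sqrt5)/2$: the lower bound appears in~\cite{H01,CF03}, and Vesel\'y, Chrobak, Je\.z and Sgall~\cite{VCJS19} matched it. The randomized algorithm \texttt{RMix} of Chin et al.~\cite{CCFJST06} is $e/(e-1)$-competitive, and Chin and Fung~\cite{CF03} proved a randomized lower bound of $5/4$. Both lower bounds use packets that live for at most two steps, so they hold in the finite queue model for every $b\ge2$. The upper bounds do not transfer, because the algorithms assume unlimited storage.

Azar and Levy~\cite{AL06} gave a $9.82$-competitive algorithm for several bounded queues. For one queue, Li~\cite{L09} obtained the ratio $3$ deterministically and $\phi^2$ with randomization. Fung~\cite{F09} then gave the deterministic $2$-competitive algorithm \texttt{GRQ} and asked about the gap between $\phi$ and $2$. Algorithms that keep an \emph{optimal provisional schedule}, a most valuable set that could be sent if nothing else arrived, cannot beat $2$ as $b$ grows, even with randomization~\cite{L09,L09b}.

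\subsection{Our contributions.}

We present an algorithm \RSQ{} (``Randomized Stable Queue'') and prove that it is strictly $1.934$-competitive against an oblivious adversary for every $b$ (Theorem~\ref{thm:main}). Table~\ref{tbl} compares this with the earlier bounds. Unlike the algorithms of~\cite{L09,F09}, \RSQ{} keeps a number that summarizes past overflows. We make no new claim about deterministic algorithms.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Finite queue model & Deterministic & Randomized (oblivious)\\ \hline\hline
Li~\cite{L09} & $3$ & $\phi^2\approx2.618$\\
Fung~\cite{F09} & $2$ & $2$\\
This paper & -- & $\mathbf{1.934}$\\ \hline
Lower bounds for $b\ge2$~\cite{H01,CF03} & $\phi\approx1.618$ & $1.25$\\ \hline
\end{tabular}
\caption{Competitive ratios for a single queue of arbitrary capacity.}
\label{tbl}
\end{table}

The new ingredients are the admission rule, the overflow rule, and the accounting for packets lost to overflow. We also borrow several ideas. The random threshold with density proportional to $1/x$ comes from \texttt{RMix}~\cite{CCFJST06}. Modifying the adversary's queue during the analysis is due to Li, Sethuraman and Stein~\cite{LSS05}, and our exchange at a delivery follows Je\.z's analysis of \texttt{RMix}~\cite{J09}. Our floors adapt the slot monotonicity of~\cite{F09,VCJS19}, and our ledger resembles the adversary's timetable with shadow packets in~\cite{VCJS19}. Modified packet attributes are used in~\cite{L09,VCJS19}. The proof relies on none of the results of these papers.

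\section{Algorithm \RSQ{} and Its Analysis}

\subsection{Intuitions of designing \RSQ.}

Write $(w,d)$ for a packet with value $w$ and deadline $d$.

\begin{example}
In step $1$, release $(1,1),\dots,(1,b)$ and $b-1$ copies of $(1-\epsilon,2b)$. In each step $i=2,\dots,b$, release $(1,i)$. An algorithm that keeps the $b$ most valuable packets gains $b$. The optimum keeps the cheaper packets and gains $b+(1-\epsilon)(b-1)$.

Alternatively, release $b$ copies of $(1,2b)$ in step $1$, and release $(1-\epsilon,i)$ in each step $i=1,\dots,b$. An algorithm that always sends the most valuable packet gains $b$, while the optimum gains at least $(1-\epsilon)b+b-1$.
\label{ex}
\end{example}

So among packets of similar value we should keep those with late deadlines and send those with early deadlines. \RSQ{} does this with three rules.
\begin{enumerate}
\item A packet may displace one with an earlier deadline, merely in order to be sent first, only if it is more valuable by a fixed factor.
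\item At an overflow, packets that can wait $b$ steps receive a bonus. The algorithm records a \emph{level} $z$ and rounds the values of the cheaper such packets down to $z$. They then cannot displace one another while they are postponed.
\item A random threshold chooses among the most valuable packets, subject to leaving the other stored packets admissible.
\end{enumerate}

\subsection{Algorithm \RSQ.}

The state consists of the queue $X$, a level $z\ge0$, initially $0$, and a set of \emph{marked} packets. Packets arrive unmarked. Throughout, $t$ is the current step, and
\[
R=1.934,\qquad \mu=\tfrac{11}{12},\qquad c=\tfrac23z,\qquad Z=\tfrac54z,\qquad n(\tau)=\tau-t+1 .
\]
The numbers $c$ and $Z$ change whenever $z$ does. A marked packet will always satisfy $z\le w_p<Z$. The \emph{virtual value} $v_p$ is $z$ if $p$ is marked and $w_p$ otherwise. When $z>0$, a packet is \emph{heavy} if $w_p\ge Z$, or equivalently $v_p\ge Z$, and \emph{light} otherwise. When $z=0$, no packet is heavy or marked. Let $h$ be the largest virtual value in $X$, with $h=0$ if $X$ is empty.

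For $\theta>0$ and $\tau\ge t$, put
\[
K(\theta)=|\{p\in X: v_p\ge\theta\}|,\qquad
N_X(\theta,\tau)=|\{p\in X: v_p\ge\theta,\text{ and } d_p\le\tau \text{ or } \mu v_p\ge\theta\}| .
\]
Thus $N_X(\theta,\tau)$ counts the packets of virtual value at least $\theta$ that are due by $\tau$ or are valuable enough to go first regardless of their deadlines.

\begin{definition}
A packet $q\in X$ is \emph{blocked} if $N_X(v_q,\tau)>n(\tau)$ for some $\tau\ge d_q$. The set $X$ is \emph{stable} if it has no expired or blocked packet. In a stable set, $q$ is \emph{tight} if $N_X(v_q,\tau)=n(\tau)$ for some $\tau\ge d_q$. The \emph{floor} of a step $s\ge t$ is
\[
f(s)=\max\{\theta>0: N_X(\theta,\tau)\ge n(\tau)\text{ for some }\tau\ge s\},
\]
or $0$ if there is no such $\theta$.
\end{definition}

With $\mu=0$, stability would be ordinary feasibility. With $\mu=1$ and distinct values, it would be feasibility in order of decreasing value, as in \texttt{GRQ}.

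\begin{remark}
The floor is non-increasing in $s$. If $f(s)\ge\theta>0$, then $s<t+K(\theta)$. In particular, $f(s)=0$ for $s\ge t+b$ when $|X|\le b$. Adding a packet lowers no floor, and removing a packet preserves stability. Removing or revaluing packets whose virtual values are at most $x$, both before and after the change, does not lower any floor that exceeds $x$.
\label{rem:floor}
\end{remark}

\begin{lemma}
Let $X$ be stable, let $j$ be a new packet, and suppose that $Y=X\cup\{j\}$ is not stable. Let $q=j$ if $j$ is blocked in $Y$; otherwise let $q$ be a blocked packet with the earliest deadline. Then $X'=Y\setminus\{q\}$ is stable, $v_q\le v_j$, no floor is lower in $X'$ than in $X$, and $f(d_q)\ge v_q$ in $X'$.
\label{lem:admit}
\end{lemma}

\begin{proof}
Choose $\tau\ge d_q$ with $N_Y(v_q,\tau)>n(\tau)$. Then $N_{X'}(v_q,\tau)\ge n(\tau)$, so in $X'$ every step up to $\tau$ has floor at least $v_q$. If $q=j$, we are done. Assume $q\ne j$. Since $X$ is stable, $j$ is counted in $N_Y(v_q,\tau)$, and so $v_j\ge v_q$.

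Suppose that $q'$ is blocked in $X'$, with witness $\tau'\ge d_{q'}$. It is also blocked in $Y$, so $q'\ne j$ and $d_q\le d_{q'}\le\tau'$. The stability of $X$ implies that $N_X(v_{q'},\tau')=n(\tau')$ and that $q$ is not counted in this number. Hence $v_q<v_{q'}$, and $N_X(v_q,\tau')\ge n(\tau')+1$. This contradicts the stability of $X$.

Finally, suppose that $N_X(\theta,s)\ge n(s)>N_{X'}(\theta,s)$. Then $q$ is counted for the pair $(\theta,s)$ and $j$ is not. As $\theta\le v_q\le v_j$, we have $d_j>s$ and $\mu v_j<\theta\le v_q$. But $j$ is counted for $(v_q,\tau)$, so $\tau\ge d_j>s$. The floor of $s$ in $X'$ is therefore at least $v_q\ge\theta$.
\end{proof}

For a non-empty stable queue, let $\theta_0$ be the largest virtual value of a tight packet, or $0$ if none is tight. If $\theta_0>0$, let $e$ be a packet with the earliest deadline among those of virtual value $\theta_0$. This packet is tight, so $f(d_e)\ge\theta_0$.

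\begin{lemma}
We have $f(t)\le\max\{\theta_0,\mu h\}$. If we send $p=e$, or any packet $p$ with $\mu v_p\ge\theta_0$, then $X\setminus\{p\}$ is stable in step $t+1$, and the floor of no step $s>t$ decreases.
\label{lem:send}
\end{lemma}

\begin{proof}
Suppose that $\theta>\mu h$ and $N_X(\theta,\tau)\ge n(\tau)$. All the counted packets are due by $\tau$. One of smallest virtual value among them is tight, so $\theta_0\ge\theta$. This proves the first claim.

A delivery decreases each $n(\tau)$ by one and each $N_X(\theta,\tau)$ by at most one, so floors do not decrease. For stability it suffices to show that $p$ is counted in $N_X(v_q,\tau)$ whenever $q\in X$, $\tau\ge d_q$ and $N_X(v_q,\tau)=n(\tau)$. Taking $\tau=t$ then also shows that a packet with deadline $t$ is the one sent.

If $\mu v_p\ge\theta_0$, then $p$ is counted because $\theta_0\ge v_q$. If $p=e$, we need $d_e\le\tau$. For $v_q=\theta_0$ this follows from the choice of $e$. For $v_q<\theta_0$, choose $\tau_0\ge d_e$ with $N_X(\theta_0,\tau_0)=n(\tau_0)$. If $d_q\le\tau_0$, then $q$ would be blocked. Hence $\tau\ge d_q>\tau_0\ge d_e$.
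\end{proof}

Call a set of packets \emph{deferrable} if its members $p$ can be assigned distinct steps in their intervals $[t+b,d_p]$. The deferrable sets are the independent sets of a transversal matroid. By Hall's theorem, a set is not deferrable exactly when, for some $\tau\ge t+b-1$, more than $\tau-t-b+1$ of its packets are due by $\tau$.

Algorithms~\ref{alg:arr} and~\ref{alg:del} define \RSQ.

\begin{algorithm}[ht]
\caption{\RSQ: arrival of packet $j$ in step $t$}
\label{alg:arr}
\begin{algorithmic}[1]
\STATE Add $j$ to the queue, and call the resulting set $Y$.
\IF{$Y$ is not stable}
\STATE Drop the packet $q$ of Lemma~\ref{lem:admit}.
\ELSIF{$|Y|=b+1$}
\STATE Let $w_{\min}=\min_{p\in Y}w_p$.
\IF{$w_{\min}<z$}
\STATE Drop a packet of value $w_{\min}$. \COMMENT{an \emph{ordinary overflow}}
\ELSE
\STATE Among the minimal non-deferrable subsets of $Y$, choose $S$ to minimize $\omega=\max_{p\in S}w_p$. If $Y$ is deferrable, let $\omega=\infty$. \COMMENT{a \emph{renewal}}
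\STATE Let $\kappa=\min\{w_{\min},\frac45\omega\}$, and set $z\leftarrow\max\{z,\kappa\}$.
\STATE If $\frac45\omega\le w_{\min}$, drop a packet of $S$ with the smallest $w_p$. Otherwise drop a packet of value $w_{\min}$.
\STATE Mark every remaining light packet with deadline at least $t+b$.
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\RSQ: delivery in step $t$}
\label{alg:del}
\begin{algorithmic}[1]
\STATE If $z>0$ and $h\le c$, set $z\leftarrow0$. \COMMENT{a \emph{reset}; no packet is marked, since $h<z$}
\STATE If the queue is empty, end the step.
\STATE Draw $\xi$ with density $5/\xi$ on $[\mu,1]$, which has total mass $L=5\ln\frac{12}{11}<1$. With the remaining probability $1-L$, set $\xi=1$ if $\theta_0\le\mu^2h$, and $\xi=0$ otherwise.
\IF{$\mu\xi h<\theta_0$}
\STATE Send $e$. \COMMENT{a \emph{tight delivery}}
\ELSE
\STATE Among the packets with $v_p\ge\xi h$, send an unmarked one with the earliest deadline. If all are marked, send any of them. \COMMENT{a \emph{free delivery}}
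\ENDIF
\end{algorithmic}
\end{algorithm}

In a free delivery $\xi\ge\mu$, and in a tight delivery $\theta_0>\mu^2h$. So the packet sent always satisfies
\begin{equation}
v_p\ge\mu^2h. \label{eq:sent}
\end{equation}

\begin{lemma}
After a renewal, with $z$ and $Z$ denoting the new values, the queue is stable, every stored packet has $w_p\ge z$, every marked packet is light, and the dropped packet has value at most $Z$. Moreover, one of the following holds.
\begin{enumerate}
\item[(i)] The light packets form a deferrable set and are all marked.
\item[(ii)] The level is unchanged, the dropped packet belongs to $S$, and all packets of $S$ are light.
\end{enumerate}
\label{lem:renew}
\end{lemma}

\begin{proof}
Both $\kappa$ and the old level are at most $w_{\min}$, so $z\le w_{\min}$. Marked packets stay light because $Z$ does not decrease. A packet dropped from $S$ has value at most $\omega=\frac54\kappa\le Z$. Otherwise the dropped packet has value $w_{\min}=\kappa=z$.

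If $\kappa$ is at least the old level, then $Z\le\omega$. No minimal non-deferrable set then consists of light packets, which gives (i). If $\kappa$ is below the old level, then $\kappa=\frac45\omega<w_{\min}$ and $\omega<Z$, which gives (ii).

A packet with deadline at least $t+b$ cannot be blocked in a queue of size $b$. Consider a packet $p$ with an earlier deadline. In case (i) it is heavy, and only light packets have been revalued. In case (ii), $v_p$ is unchanged and no virtual value has increased. In both cases no count $N_X(v_p,\tau)$ exceeds its value in the stable set $Y$.
\end{proof}

By Lemmas~\ref{lem:admit}--\ref{lem:renew}, the queue is stable and has at most $b$ packets after every event. In particular, \RSQ{} sends only unexpired packets.

\subsection{Analysis of \RSQ.}

\begin{theorem}
For every capacity $b\ge1$, \RSQ{} is strictly $1.934$-competitive against an oblivious adversary in the finite queue model.
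\label{thm:main}
\end{theorem}

We first isolate the only property of the random threshold that we need besides~\eqref{eq:sent}.

\begin{lemma}
Fix a non-empty stable queue. For $0\le y\le h$, let
\[
B_y=\begin{cases}
(R-\frac45)\,\theta_0 & \text{in a tight delivery},\\
(R-\frac45)\,\xi h & \text{in a free delivery with }\xi h\le y,\\
(R-1)\,\xi h & \text{in a free delivery with }\xi h>y.
\end{cases}
\]
Then $\Ex[B_y]\ge\max\{y,\mu h,\theta_0\}$.
\label{lem:random}
\end{lemma}

\begin{proof}
Scale so that $h=1$. We use $0.4350<L<0.4351$.

If $\theta_0\le\mu^2$, the delivery is always free, and $\Ex[\xi]=\frac5{12}+1-L>0.9815$. Thus $(R-1)\Ex[\xi]>0.9167>\mu$. Also $\frac15\Ex[\xi\,\mathbf 1_{\xi\le y}]\ge\max\{y-\mu,0\}$. Adding the two bounds proves the claim.

If $\theta_0>\mu$, the delivery is always tight, and $B_y>1.134\mu>1$.

Otherwise let $\lambda=\theta_0/\mu\in(\mu,1]$. The delivery is free exactly when $\xi\ge\lambda$, so $\Ex[B_1]=1.134\,g(\lambda)$, where
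\[
g(\lambda)=5(1-\lambda)+\mu\lambda(1+5\ln\lambda).
\]
On $[\mu,1]$ we have $g'(\lambda)=\mu(6+5\ln\lambda)-5\ge\mu(6-L)-5>0$. Hence $g(\lambda)\ge\frac5{12}+\mu^2(1-L)>0.89$, and $\Ex[B_1]>1$. Finally,
\[
\Ex[B_y]=\Ex[B_1]-(1-\max\{y,\lambda\})\ge\max\{y,\lambda\},
\]
and $\lambda\ge\max\{\mu,\theta_0\}$.
\end{proof}

Fix an input and an optimal schedule \ADV. Everything introduced below belongs to the analysis only.

\paragraph{The ledger.}
We keep an \emph{entry} for each packet that has arrived and that \ADV{} has yet to send. There are at most $b$ entries. An entry has a fixed \emph{slot} $s$, the step in which \ADV{} sends the packet. It also has a value $x\ge0$ and an \emph{allowance} $a\in[c,z]$, both of which may change. Each entry has one of four types.
\begin{itemize}
\item[(L)] It is \emph{linked} to a packet $p\in X$ with $d_p\ge s$, and $x=w_p$. Its allowance is $z$ if $p$ is marked and $c$ otherwise. Different entries are linked to different packets.
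\item[(U1)] It is unlinked, and $x\le f(s)$.
\item[(U2)] It is unlinked, and $x\le a$.
\item[(U3)] It is unlinked, $z>0$, $x\le Z$, $a=z$, and $s<t+K(z)$.
\end{itemize}
We also keep an \emph{income} $A$ for \ADV, initially $0$. A new entry has the value of its packet. Whenever an operation lowers the sum of the entries' values, we add at least the difference to $A$. At the end the ledger is empty, so $A\ge\mathtt{OPT}$.

\paragraph{Counters.}
Suppose $z>0$. Let $H$ be the number of heavy packets in $X$, let $D$ be the largest size of a deferrable set of marked packets, and let $m(\theta)$ be the number of entries with allowance at least $\theta$.

One more counter tracks the packets that could be postponed at the last renewal. At the end of each renewal, put $T=t+b$ and \emph{select} a deferrable set of $D$ marked packets, with distinct steps $\sigma(p)\in[T,d_p]$. These data stay fixed until the next renewal or reset. Let $\tau^*$ be the largest of $T-1$, $t-1$, and all steps $s\ge t$ with $f(s)\ge z$. Define
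\[
J=\tau^*-t+1+|\{p\in X: p\text{ is selected and }\sigma(p)>\tau^*\}| .
\]
Immediately after a renewal, $K(z)=b$ and $\tau^*=T-1$, so $J=b+D$.

\begin{lemma}
From a renewal until the next renewal or reset, the following hold.
\begin{enumerate}
\item[(a)] The number $t+K(z)$ never decreases.
\item[(b)] The number $t+J$ never decreases, except by at most one in a free delivery of a marked packet.
\item[(c)] If $h<z$, then $H=D=J=0$.
\end{enumerate}
\label{lem:count}
\end{lemma}

\begin{proof}
An arrival does not decrease $K(z)$: a blocked packet that is dropped has virtual value at most that of the new packet, and an ordinary overflow drops a packet of value below $z$. A delivery removes one packet and increases $t$ by one. This proves (a).

By Lemmas~\ref{lem:admit} and~\ref{lem:send} and Remark~\ref{rem:floor}, $\tau^*$ never decreases. Since the steps $\sigma(p)$ are distinct, increasing $\tau^*$ does not decrease $t+J$. A selected packet $p$ has $v_p=z$, so it is not dropped in an ordinary overflow. If it is dropped as blocked or sent in a tight delivery, then $f(d_p)\ge z$ just after the drop or just before the delivery. Then $\sigma(p)\le\tau^*$, and its removal does not affect $J$. This proves (b).

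If $h<z$, there is no heavy or marked packet and no floor of at least $z$. By (a), $t=t+K(z)\ge T$. Thus $\tau^*=t-1$ and $J=0$.
\end{proof}

\paragraph{Potential and invariants.}
For each $\theta\in(c,z]$ we keep an account $C_\theta$, which is a step function of $\theta$. The potential is
\[
\Phi=\int_c^z C_\theta\,d\theta ,
\]
with $\Phi=0$ when $z=0$. We maintain the types of the entries and, for every $\theta\in(c,z]$, the invariants
\begin{itemize}
\item[$I_1$.] $C_\theta+D+H\ge b$;
\item[$I_2$.] $C_\theta+J+H\ge 2b$;
\item[$I_3$.] $C_\theta+J+K(\theta)\ge 2b+\min\{m(\theta),\,b-H\}$.
\end{itemize}
Invariant $I_3$ lets the accounts pay for all allowances at a reset. Invariant $I_2$ restores $I_3$ after an ordinary overflow, and $I_1$ restores both after a renewal. As $D+H\le b$, invariant $I_1$ also gives $\Phi\ge0$.

We show that each event, conditioned on the past, satisfies
\begin{equation}
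R\cdot\Ex[\text{value sent by \RSQ{} in the event}]\ \ge\ \Ex[\Delta A+\Delta\Phi]. \label{eq:main}
\end{equation}

\subsubsection{Packet delivery}

\paragraph{Resets and idle steps.}
Just before a reset, $K(\theta)=0$ for all $\theta\in(c,z]$, and $H=J=0$. By $I_3$, $C_\theta\ge2b+m(\theta)$. Since $2(z-c)=c$, summing over the entries gives
\[
\Phi\ge cb+\sum(a-c)\ge\sum a .
\]
There is no entry of type (U3). We move the values of the (U2) entries to $A$, set those values and all allowances to $0$, and close the accounts. Then $\Delta A+\Delta\Phi\le0$, and all types remain valid. If the queue is empty, every entry now has value $0$, so an idle step costs nothing.

From now on the queue is non-empty and $h>c$.

\paragraph{Preparation.}
Call the entry with slot $t$ the \emph{current} entry. If there is none, use a dummy of type (U1) and value $0$. Before $\xi$ is drawn, we make two changes.

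First, if the current entry has type (U1), set its allowance to $c$. Second, if its allowance still exceeds $c$ and some heavy packet is not linked, link the current entry to that packet. The entry's value was at most $Z$, so it does not decrease, and its allowance becomes $c$. Neither change increases any $m(\theta)$.

Let $y$ and $a$ now be the value and allowance of the current entry. If $a>c$, then every heavy packet is linked, and these $H$ entries have allowance $c$. Therefore
\begin{equation}
a>c\quad\Longrightarrow\quad m(\theta)\le b-H\ \text{ for all }\theta\in(c,z]. \label{eq:prep}
\end{equation}

\paragraph{Updating the ledger.}
Let $p$ be the packet sent. Put $\beta=1$ if $p$ is heavy, or if $p$ is marked and the delivery is free. Otherwise put $\beta=0$. We remove the current entry and add $y$ to $A$. There are three kinds of outcome. If $p$ is linked to an entry with slot $s>t$, we update that entry as stated and add a further amount $u$ to $A$. If it is not, $u=0$.
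\begin{enumerate}
\item \emph{The delivery is tight.} The entry becomes unlinked, keeps its allowance, and gets value $\theta_0=v_p$. We set $u=w_p-v_p$. It has type (U1), because $f(s)\ge f(d_p)\ge\theta_0$.
\item \emph{The delivery is free, and the current entry is linked to an unmarked packet $j$ with $y=w_j\ge\xi h$.} By the choice of $p$, it is unmarked and $d_p\le d_j$. We link the entry to $j$ and set $u=\max\{w_p-y,0\}$.
\item \emph{Any other free delivery.} The entry becomes unlinked, of type (U2). If $\beta=1$, it gets value $x=z$ and allowance $z$. If $\beta=0$, it gets value $x=\min\{c,w_p\}$ and allowance $c$. We set $u=w_p-x\ge0$.
\end{enumerate}
All other entries keep their types by Lemmas~\ref{lem:send} and~\ref{lem:count}(a). Note that an allowance increases only if $p$ is heavy.

\paragraph{Updating the accounts.}
We add $2+\beta$ to each account with $\theta\le h$, and subtract $1$ from each account with $\theta\le a$. Fix $\theta\in(c,z]$, and let $\delta=1$ if $\theta\le a$ and $\delta=0$ otherwise.

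If $\theta>h$, then $H=D=J=K(\theta)=0$ before and after the delivery. Both $C_\theta$ and $m(\theta)$ decrease by $\delta$. So $C_\theta\ge2b+m(\theta)$ continues to hold, and this implies all three invariants.

If $\theta\le h$, then $C_\theta$ increases by $2+\beta-\delta\ge1+\beta$. By Lemma~\ref{lem:count}(b), $J+H$ decreases by at most $1+\beta$. The same is true of $D+H$: advancing time lowers $D$ by at most one, and a packet sent in a tight delivery has deadline below $t+b$, so it lies in no deferrable set. Hence $I_1$ and $I_2$ are preserved.

For $I_3$, let $\eta=1$ if $p$ is heavy and $\eta=0$ otherwise. Its left side changes by at least
\[
(2+\beta-\delta)-(1+\beta-\eta)-1=\eta-\delta .
\]
The number $m(\theta)$ changes by at most $\eta-\delta$, and $b-H$ increases by $\eta$. If $\delta=0$, their minimum increases by at most $\eta$. If $\delta=1$, the minimum was $m(\theta)$ by~\eqref{eq:prep}, so it changes by at most $\eta-1$. Hence $I_3$ is preserved.

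\paragraph{Paying for the step.}
Since $\beta=1$ implies $h\ge z$, we have $\Delta\Phi=\Gamma-(a-c)$, where
\[
\Gamma=2(\min\{h,z\}-c)+\beta z/3 .
\]
If $\beta=1$, then $\Gamma=z$, which is at most $\frac45v_p$ when $p$ is heavy. If $\beta=0$, then $\Gamma\le\frac23\min\{h,z\}$. In that case $\Gamma\le c$, and $\Gamma\le\frac45v_p$ by~\eqref{eq:sent}, because $\frac45\mu^2>\frac23$.

Let $G=Rw_p-u-\Gamma$. Inequality~\eqref{eq:main} says that
\begin{equation}
\Ex[G]\ge y-(a-c). \label{eq:goal}
\end{equation}
The three kinds of outcome give the following bounds, which also hold when $u=0$.
\begin{enumerate}
\item $G\ge Rw_p-(w_p-v_p)-\frac45v_p\ge(R-\frac45)\theta_0$.
\item $G\ge(R-\frac45)w_p-\max\{w_p-y,0\}\ge(R-\frac45)\min\{w_p,y\}\ge(R-\frac45)\xi h$.
\item $G\ge(R-1)w_p+x-\Gamma\ge(R-1)\xi h$, since $x\ge\Gamma$.
\end{enumerate}
Thus $G\ge B_0$ always, and $G\ge B_y$ if the current entry is linked to an unmarked packet. By Lemma~\ref{lem:random}, $\Ex[G]\ge\max\{\mu h,\theta_0\}$. We verify~\eqref{eq:goal} according to the type of the current entry.
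\begin{itemize}
\item \emph{Linked to an unmarked packet.} Then $y\le h$ and $\Ex[G]\ge\Ex[B_y]\ge y$.
\item \emph{Type (U1).} By Lemma~\ref{lem:send}, $y\le f(t)\le\max\{\mu h,\theta_0\}$.
\item \emph{Linked to a marked packet, or type (U3).} Then $h\ge z$, and
\[
y-(a-c)\le\tfrac54z-\tfrac13z=\mu z\le\mu h .
\]
\item \emph{Type (U2).} Then $y-(a-c)\le c$, which suffices if $c\le\mu h$. Otherwise $\mu h<c<h$. Then $h<z$, no packet is marked or heavy, and $\Gamma=2(h-c)<h/6$. A tight delivery has $u=0$, so $G\ge R\mu^2h-h/6$. A free delivery is of the third kind, with $w_p\ge\mu h$ and $x\ge\mu h$, so $G\ge R\mu h-h/6$. Both bounds exceed $h$, and hence $c$.
\end{itemize}
This proves~\eqref{eq:main} for deliveries.

\subsubsection{Packet arrivals}

If \ADV{} sends the new packet $j$, we create an entry linked to $j$. Its allowance is $c$, so no $m(\theta)$ changes. If nothing is dropped, no floor and none of $H,D,J,K(\theta)$ decreases, and we are done. Otherwise let $q$ be the dropped packet. In each case below $\Delta A=0$ and $\Delta\Phi\le0$, which gives~\eqref{eq:main}.

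\paragraph{A blocked packet is dropped.}
By Lemma~\ref{lem:admit}, no floor and no $K(\theta)$ decreases, and neither does $H$. Moreover, $f(d_q)\ge v_q$. So $d_q<t+b$, and $D$ is unchanged. By Lemma~\ref{lem:count}, $J$ does not decrease.

If $q$ was linked, its entry keeps its value and allowance, and its slot satisfies $f(s)\ge v_q$. If $q$ was unmarked, the entry has type (U1). If $q$ was marked, then $f(s)\ge z$ gives $s<t+K(z)$, and the entry has type (U3). The accounts and the numbers $m(\theta)$ are unchanged, so the invariants hold.

\paragraph{Ordinary overflow.}
Here $w_q<z$, so $q$ is neither marked nor heavy, and none of $H,D,J,K(z)$ decreases. In particular, $I_1$ and $I_2$ are preserved. We unlink the entry of $q$, if there is one, and replace the allowance $a$ of every unlinked entry by $\max\{a,w_q\}$. The entry of $q$ and the (U1) entries of value at most $w_q$ get type (U2). The other entries keep their types, by Remark~\ref{rem:floor}.

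For $\theta>w_q$, the number $m(\theta)$ is unchanged and $K(\theta)$ does not decrease. For $\theta\le w_q$, we now have $K(\theta)=b$, and $I_2$ gives
\begin{equation}
C_\theta+J+K(\theta)\ge2b+(b-H). \label{eq:full}
\end{equation}
So $I_3$ holds in both cases.

\paragraph{Renewal.}
Suppose first that $q$ was chosen from $S$ and is linked to an entry with slot $s_0\ge t+b$. We rearrange the links. Since $S$ is minimal, Hall's condition gives a step $\tau$ such that all packets of $S$ are due by $\tau$ and $|S|=\tau-t-b+2$. The set $S\setminus\{q\}$ is deferrable, so it has an assignment that fills every step of $[t+b,\tau]$.

Let $p_1$ be the packet assigned to $s_0$. If $p_1$ is linked to an entry with slot $s_1\ge t+b$, let $p_2$ be the packet assigned to $s_1$, and continue in this way. Both the assignment and the links are injective, and $q$ is not assigned a step, so no packet repeats. The sequence ends at a packet $p_k$ that is either not linked or linked to an entry with slot $s_k<t+b$.

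For $i=1,\dots,k$, link the entry with slot $s_{i-1}$ to $p_i$. If $p_k$ was not linked, the total value of the ledger increases by $w_{p_k}-w_q\ge0$. Otherwise link the entry with slot $s_k$ to $q$, which leaves the total unchanged. Thus, when $q$ comes from $S$, we may assume that it is not linked or that its entry has a slot below $t+b$.

Now unlink the entry of $q$, if any. Using the new level, give allowance $z$ to every unlinked entry, and give the linked entries the allowances required by (L). We have $K(z)=b$, and the types are restored as follows.
\begin{itemize}
\item If $q$ came from $S$, its entry has type (U3) by Lemma~\ref{lem:renew}. Otherwise $w_q=z$, and it has type (U2).
\item Entries of type (U2) keep their type, since the level has not decreased.
\item Entries of type (U1) with value $0$ or value above $Z$ keep their type, by Remark~\ref{rem:floor} and Lemma~\ref{lem:renew}.
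\item The other (U1) entries and all (U3) entries have values at most $Z$. Their slots are below $t+b$, since the queue held $b$ packets before the arrival. They get type (U3).
\end{itemize}

It remains to check the invariants. In case (i) of Lemma~\ref{lem:renew}, we have $D+H=b$. We discard the old accounts and set $C_\theta=0$ on the new interval $(c,z]$. This does not increase $\Phi$, and $I_1$ holds.

In case (ii) we keep the accounts, and $H$ does not decrease. Every light packet with deadline at least $t+b$ is now marked, so $D$ is the matroid rank of the light packets of $Y\setminus\{q\}$. Since $q$ lies in the circuit $S$ of light packets, this equals the rank of the light packets of $Y$. That rank is at least the old value of $D$, so $I_1$ is preserved.

In both cases $J=b+D$, so $I_1$ implies $I_2$. Also $K(\theta)=b$ for all $\theta\in(c,z]$, so~\eqref{eq:full} gives $I_3$.

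\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially the ledger is empty and $z=A=\Phi=0$. We have shown that every event preserves the types and the invariants and satisfies~\eqref{eq:main}. Sum~\eqref{eq:main} over all events up to the last deadline and take expectations. Since $A\ge\mathtt{OPT}$ and $\Phi\ge0$ at the end, $R$ times the expected gain of \RSQ{} is at least $\mathtt{OPT}$.
\end{proof}

\begin{remark}
For large $b$ the analysis is accurate to within $0.02$. In the second input of Example~\ref{ex}, give the urgent packets value $\mu-\epsilon$. Each is blocked on arrival, so \RSQ{} gains $b$, while the optimum gains at least $(\mu-\epsilon)b+b-1$. The ratio of these amounts tends to $23/12>1.916$ as $b\to\infty$ and $\epsilon\to0$.
\end{remark}

\section{Conclusions and Open Problems}

Against an oblivious adversary, a single queue of any capacity can be managed with competitive ratio $1.934$, without extra space or speed. A wide gap to the known lower bounds remains. It would be interesting to know whether the ratio $e/(e-1)$ of \texttt{RMix} is attainable with a finite queue, and whether a deterministic algorithm can attain $\phi$. Our algorithm uses its level and marks to remember earlier overflows; we do not know whether a comparable ratio is possible without this memory. We also leave open whether the overflow rule is useful for several queues.

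\begin{thebibliography}{99}

\bibitem{AL06} Y.~Azar and N.~Levy. Multiplexing packets with arbitrary deadlines in bounded buffers. In \emph{Proc.\ SWAT}, pages 5--16, 2006.

\bibitem{CCFJST06} F.~Y.~L. Chin, M.~Chrobak, S.~P.~Y. Fung, W.~Jawor, J.~Sgall, and T.~Tich\'y. Online competitive algorithms for maximizing weighted throughput of unit jobs. \emph{Journal of Discrete Algorithms}, 4(2):255--276, 2006.

\bibitem{CF03} F.~Y.~L. Chin and S.~P.~Y. Fung. Online scheduling with partial job values: Does timesharing or randomization help? \emph{Algorithmica}, 37(3):149--164, 2003.

\bibitem{F09} S.~P.~Y. Fung. Bounded delay packet scheduling in a bounded buffer. arXiv:0907.2741, 2009.

\bibitem{H01} B.~Hajek. On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. In \emph{Proc.\ CISS}, pages 434--438, 2001.

\bibitem{J09} \L.~Je\.z. Randomised buffer management with bounded delay against adaptive adversary. arXiv:0907.2050, 2009.

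\bibitem{KLMPSS04} A.~Kesselman, Z.~Lotker, Y.~Mansour, B.~Patt-Shamir, B.~Schieber, and M.~Sviridenko. Buffer overflow management in QoS switches. \emph{SIAM Journal on Computing}, 33(3):563--583, 2004.

\bibitem{L09} F.~Li. Algorithms for scheduling weighted packets with deadlines in a bounded queue. arXiv:0807.2694, 2008. In part in \emph{Proc.\ INFOCOM}, pages 1062--1070, 2009.

\bibitem{L09b} F.~Li. Packet scheduling in a size-bounded buffer. arXiv:0909.3637, 2009.

\bibitem{LSS05} F.~Li, J.~Sethuraman, and C.~Stein. An optimal online algorithm for packet scheduling with agreeable deadlines. In \emph{Proc.\ SODA}, pages 801--802, 2005.

\bibitem{VCJS19} P.~Vesel\'y, M.~Chrobak, \L.~Je\.z, and J.~Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. In \emph{Proc.\ SODA}, 2019. arXiv:1807.07177.

\end{thebibliography}

\end{document}
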